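# Minimax Subsampling for Misspecified Multiplicative Regression with Costly Bounded Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

When responses are costly, a regression has to be fitted from the covariates of all units and the responses of a small subsample. We determine how well the full data least product relative error fit can be approximated in this setting. The log-responses lie in a known bounded interval, and neither a model nor a condition on the design is assumed. Suppose that there are $p$ coefficients and $r$ observed responses, that $r/p\to\infty$, and that $p$ exceeds a large multiple of $\log^2(r/p)$. If the responses are collected in a fixed number $k$ of steps, the minimax excess loss has order $\{\log(r/p)\}^{-k}$. Thus neither leverage-type sampling nor any two-step scheme has a polynomial worst-case rate in this regime. To reach the rate $p/r$ up to logarithmic factors, $\{1+o(1)\}\log(r/p)/\log\log(r/p)$ steps are necessary and sufficient. The same rates hold for gamma regression with the log link. Finally, for bounded responses and every even convex loss that vanishes only at zero, we characterize when polynomially many responses suffice, with and without adaptive sampling.

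**Keywords:** Adaptive subsampling; Measurement constraints; Minimax rate; Model misspecification; Multiplicative regression.

## 1 Introduction

Many large datasets contain covariates for every unit, while each response requires a survey, an assay or a simulation. The analyst must then decide which responses to obtain, and how often to revise the sampling plan. Common subsampling methods fix the plan in advance or revise it once after a pilot study. It is natural to ask what such plans lose.

Subsampling has been studied from two directions. In statistics, Ma *et al.* (2015, 2020) analyzed sampling probabilities from randomized numerical linear algebra for linear models. Wang *et al.* (2018) introduced a two-step optimal method for logistic regression. Zhang *et al.* (2021) gave a two-step method for generalized linear models in which only sampled responses are observed. Meng *et al.* (2021) treated misspecified linear models.

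In learning theory, the aim is a guarantee for every dataset. Chen and Price (2019) showed that $O(p/\varepsilon)$ responses, selected in one step, give a $(1+\varepsilon)$-approximate least squares fit. Musco *et al.* (2022) obtained nonadaptive methods for losses of polynomial growth, and remarked that the benefits of adaptivity appear limited. Gajjar *et al.* (2026) and In *et al.* (2026) studied constrained and single-index regression, respectively. Zhou *et al.* (2025) exhibited exponential gains over passive sampling for correctly specified logistic regression. For an exponentially growing loss, Molina *et al.* (2018) showed that no small summary approximates the whole Poisson likelihood. This does not determine the cost of approximating a minimizer.

Exponential growth is intrinsic to relative errors. Chen *et al.* (2010, 2016) introduced the least absolute relative error (LARE) and least product relative error (LPRE) criteria for positive responses. Wang and Zhang (2022) derived optimal subsampling probabilities for LPRE in a correctly specified model of fixed dimension, with all responses available. They also tried two leverage-type probabilities, which use no responses. They left open how such methods extend to multiplicative regression, and how to subsample optimally under misspecification.

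We study both questions when the log-responses are bounded and are seen only if sampled. There are three main results. First, we give a $k$-step algorithm that solves one convex program per step and has a finite-sample guarantee on every design. Second, we prove a lower bound for all $k$-step procedures when $r/p$ is large and $p\ge C\log^2(r/p)$. Together, these results show that each step reduces the minimax excess loss by one factor of order $\log(r/p)$, until the rate $p/r$ is reached up to logarithms. Third, we determine for which convex losses adaptive sampling turns a superpolynomial cost into a polynomial one.

Section 2 sets up the problem. Section 3 presents the algorithm, the lower bound and the optimal number of steps. Section 4 treats gamma regression and general convex criteria, and Section 5 discusses what remains open. The Appendix contains the proofs.

## 2 Model and Notations

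Let $\mathcal F_n=\{(\mathbf X_i,Y_i)\}_{i=1}^n$ be the full data, where $Y_i>0$ and $\mathbf X_i\in\mathbb R^p$ has first component 1. Put $y_i=\log Y_i$. The multiplicative regression model

$$Y_i=\exp(\beta^T\mathbf X_i)\epsilon_i \tag{2.1}$$

serves only as a working model, and $\mathcal F_n$ is regarded as fixed. The LPRE criterion is

$$\ell(\beta)=\frac1n\sum_{i=1}^n\left\{Y_ie^{-\beta^T\mathbf X_i}+Y_i^{-1}e^{\beta^T\mathbf X_i}-2\right\}=\frac2n\sum_{i=1}^n\{\cosh(y_i-\beta^T\mathbf X_i)-1\}. \tag{2.2}$$

Let $\hat\beta$ be a minimizer, and define the excess loss by $\mathcal E(\beta)=\ell(\beta)-\ell(\hat\beta)$. Since $\cosh''\ge1$, we have $\mathcal E(\beta)\ge n^{-1}\sum_i\{(\beta-\hat\beta)^T\mathbf X_i\}^2$. We need one assumption on the data.

**(H.1)** *$|\log Y_i|\le B$ for all $i$, where $B\ge1$ is known.*

Some restriction is unavoidable, since a single unobserved response can otherwise make the excess loss arbitrarily large.

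A *$k$-step procedure with budget $r$* knows $B$ and all the covariates. In each step it selects some units and observes their responses. The selection may depend on the responses from earlier steps and on a random seed. After at most $k$ steps and at most $r$ responses, it returns a vector $\tilde\beta\in\mathbb R^p$. Neither the computation nor the form of the estimator is restricted. The minimax excess loss is

$$R_k(r,p)=\inf_{\text{procedures}}\ \sup_{n,\ \mathcal F_n\text{ satisfying (H.1)}}E\,\mathcal E(\tilde\beta). \tag{2.3}$$

Uniform, root leverage and inverse-covariance sampling have $k=1$, as does every design based on the covariates alone. Pilot-based schemes such as that of Zhang *et al.* (2021) have $k=2$. The optimal probabilities of Wang and Zhang (2022) use all $n$ responses, so they are not available under this budget.

Throughout, $L=\log(r/p)$. Unless stated otherwise, $C$ and $c$ are positive absolute constants whose values may change.

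## 3 Multi-Step Subsampling Method

### 3.1 A Multi-Step Subsampling Algorithm

Under (H.1), both $Y_i$ and $Y_i^{-1}$ are at least $e^{-B}$. Part of (2.2) is therefore known without any response. Algorithm 1 keeps this part exactly and estimates the remainder, in the manner of a difference estimator from survey sampling (Särndal *et al.*, 1992).

---

**Algorithm 1** Multi-Step Subsampling

Set $\tilde\beta_0=0$ and $m=\lfloor r/k\rfloor$. For $s=1,\ldots,k$, do the following.

- *Sampling*: Draw $m$ units with replacement, using the probabilities

$$\pi_i=\frac{\cosh(\tilde\beta_{s-1}^T\mathbf X_i)}{\sum_{j=1}^n\cosh(\tilde\beta_{s-1}^T\mathbf X_j)}. \tag{3.1}$$

 Observe their responses, and denote the subsample by $\{(\mathbf X_i^*,Y_i^*,\pi_i^*)\}_{i=1}^m$.

- *Estimation*: Let $\tilde\beta_s$ minimize the convex function

$$\ell^*(\beta)=\frac{2e^{-B}}n\sum_{i=1}^n\cosh(\beta^T\mathbf X_i)+\frac1m\sum_{i=1}^m\frac{(Y_i^*-e^{-B})e^{-\beta^T\mathbf X_i^*}+(Y_i^{*-1}-e^{-B})e^{\beta^T\mathbf X_i^*}}{n\pi_i^*}. \tag{3.2}$$

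Return $\tilde\beta_k$.

---

**Theorem 1** *Suppose that (H.1) holds, $L\ge1$ and $k\ge1$. For every design, the output $\tilde\beta$ of Algorithm 1, run with $\min(k,\lceil L\rceil)$ steps, satisfies*

$$E\,\mathcal E(\tilde\beta)\le e^{CB}\left\{\left(\frac{CB}{L}\right)^k+\frac{pL^2}{r}\right\}. \tag{3.3}$$

The proof rests on the following observation. If a pilot estimate understates an exponential term of $\ell(\hat\beta)$ by a factor $e^{\Lambda}$, it incurs an excess loss of about $\Lambda$ times that term. The badly understated terms therefore total only about $1/\Lambda$ times the excess loss of the pilot. All other terms are sampled well when $\Lambda$ is a fraction of $L$.

### 3.2 A Lower Bound for All Subsampling Strategies

No choice of probabilities or estimator removes the logarithmic term in (3.3).

**Theorem 2** *There are absolute constants $C,c>0$ such that, if $B\ge1$, $L\ge CB$ and $p\ge CL\min(k,L)$, then*

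$$R_k(r,p)\ge\left(\frac{cB}{L}\right)^k+\frac{cp}{r}. \tag{3.4}$$

The datasets that give the first term have $k+1$ levels. The informative responses at one level identify the small set of informative units at the next level, as in pointer chasing (Nisan and Wigderson, 1993). The exponential loss amplifies these rare units, so that each level carries a fraction of order $B/L$ of the weight of the preceding one. These datasets have covariate entries in $[-2,2]$ and size $n\le p(r/p)^C(CL)^k$.

### 3.3 Optimal Number of Steps

Taking logarithms in (3.3) and (3.4) gives the following conclusion.

**Corollary 1** *Fix $B\ge1$, and let $r/p\to\infty$ with $p\ge CL^2$.*

*(i) For every fixed $k$, $R_k(r,p)\asymp L^{-k}$.*

*(ii) If $k=\{\alpha+o(1)\}L/\log L$ with $\alpha>0$, then $R_k(r,p)=(p/r)^{\min(\alpha,1)+o(1)}$.*

*(iii) Algorithm 1 attains $O(pL^2/r)$ with $\{1+o(1)\}L/\log L$ steps. Every procedure attaining this rate needs at least $\{1-o(1)\}L/\log L$ steps.*

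For example, take $r=p^2$. Every design that uses only the covariates has worst-case excess loss at least of order $1/\log p$. The best two-step procedure has order $1/\log^2p$. Algorithm 1 reaches $O(p^{-1}\log^2p)$ with the same number of responses.

## 4 Application to Other Criteria

### 4.1 Gamma Regression

Gamma regression with the log link minimizes

$$\ell_G(\beta)=\frac1n\sum_{i=1}^n\left\{Y_ie^{-\beta^T\mathbf X_i}+\beta^T\mathbf X_i\right\}. \tag{4.1}$$

**Corollary 2** *Define $R_k^G(r,p)$ by (2.3), with $\ell_G$ in place of $\ell$. If $L\ge1$, it is bounded above by the right side of (3.3). Under the conditions of Theorem 2, it is bounded below by $e^{-B}/4$ times the right side of (3.4). Hence the rates and step counts in Corollary 1 also hold for gamma regression.*

### 4.2 General Convex Criteria

Now consider $\ell_\rho(\beta)=n^{-1}\sum_i\rho(y_i-\beta^T\mathbf X_i)$ with $|y_i|\le1$, under the following assumption.

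**(H.2)** *The function $\rho:\mathbb R\to[0,\infty)$ is even and convex, and vanishes exactly at zero.*

Let $N_1(p,\varepsilon)$ be the least budget with which a one-step procedure has expected excess $\ell_\rho$-loss at most $\varepsilon$ on every such dataset. Define $N_\infty(p,\varepsilon)$ in the same way, allowing any number of steps. We call either quantity *polynomial* if it is at most $A(p/\varepsilon)^a$ for all $p\ge1$ and $0<\varepsilon<1/2$, where $A$ and $a$ depend only on $\rho$.

**Theorem 3** *Suppose that (H.2) holds and $|y_i|\le1$.*

*(i) $N_1$ is polynomial if and only if $\rho(t)=O(t^a)$ as $t\to\infty$, for some $a$.*

*(ii) $N_\infty$ is polynomial if and only if $\rho(t+1)/\rho(t)=O(t^a)$ as $t\to\infty$, for some $a$.*

*(iii) If $\rho(t+1)/\rho(t)=O(1)$ as $t\to\infty$, then $N_\infty(p,\varepsilon)=O\{p\varepsilon^{-2}\log(1/\varepsilon)\}$, with a constant depending only on $\rho$.*

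LPRE has $\rho(t)=2\cosh t-2$, and LARE has $\rho(t)=2|\sinh t|$. Both satisfy the condition in (iii) and fail the condition in (i). For $\rho(t)=e^{t^2}-1$, even fully sequential sampling has superpolynomial cost.

## 5 Conclusion

For bounded log-responses that are observed only when sampled, we have determined how the worst-case accuracy of multiplicative regression depends on the number of sampling steps, provided that $r/p$ is large and $p\ge C\log^2(r/p)$. In this regime a pilot step changes the rate of convergence, but no fixed number of steps gives a polynomial rate.

Several questions remain. Our bounds differ by a factor $L^2$ in the parametric term and by factors depending on $B$, and we have not determined the rates for fixed $p$. The lower bounds are worst-case statements with large constants. They concern procedures that return a coefficient vector, and they do not contradict the usual asymptotics under one fixed distribution. Finally, Algorithm 1 uses all covariates in (3.2), so its saving is in responses rather than in computing time.

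## Appendix

We begin with an offset symmetrization bound in the style of Liang *et al.* (2015). We use the following result of Haussler (1995). Under any probability measure, a class of $[0,1]$-valued functions of pseudo-dimension at most $p$ has an $L_1$ cover of radius $u\in(0,1]$ with at most $e(p+1)(2e/u)^p$ elements.

**Lemma 1** *Let $P$ be a distribution on $\{1,\ldots,n\}$, and let $P_m$ be the empirical distribution of $m\ge p$ independent draws. Let $g_h(i)=\psi_i(h^T\mathbf X_i)$, where each $\psi_i:\mathbb R\to[-1,1]$ is monotone. For $0<\lambda\le1$,*

$$E\sup_{h\in\mathbb R^p}\{(P-P_m)g_h-\lambda Pg_h^2\}\le\frac{Cp\log(em/p)}{\lambda m}. \tag{A.1}$$

**Proof.** Each set $\{h:g_h(i)>u\}$ is a half-space or is trivial. Since $p+1$ half-spaces in $\mathbb R^p$ cannot realize all membership patterns, the class has pseudo-dimension at most $p$.

Put $f_h=g_h-\lambda g_h^2/2$. The expression in braces equals $(P-P_m)f_h-(\lambda/2)(P+P_m)g_h^2$. Let $I_1,\ldots,I_m$ be the draws. Introducing an independent copy of them and independent random signs $\sigma_\nu$, we bound the left side of (A.1) by

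$$2E\sup_h\frac1m\sum_{\nu=1}^m\left\{\sigma_\nu f_h(I_\nu)-\frac\lambda2g_h(I_\nu)^2\right\}.$$

Condition on the draws. Each summand is 3-Lipschitz in $g_h(I_\nu)$. At a cost of $6p/m$, we may therefore restrict the supremum to an $L_1(P_m)$ cover of radius $p/m$. Its size $N$ satisfies $\log N\le Cp\log(em/p)$.

Because $|f_h|\le3|g_h|/2$, the sum $Z_h$ over $\nu$ satisfies $E\exp(4\lambda Z_h/9)\le1$. The expected maximum of $Z_h$ over the cover is thus at most $9\log N/(4\lambda)$. This gives (A.1). □

For $j=(i,\sigma)$ with $\sigma=\pm1$, put

$$a_j=\sigma\mathbf X_i,\qquad w_j=Y_i^{-\sigma},\qquad q_j=n^{-1}w_j\exp(a_j^T\hat\beta).$$

The score equation is $\sum_jq_ja_j=0$. With $\phi(t)=e^t-1-t$, it yields

$$\mathcal E(\beta)=\sum_jq_j\,\phi\{a_j^T(\beta-\hat\beta)\}. \tag{A.2}$$

Let $\kappa=e^{2B}$. Set $\chi(t)=\phi(t)$ for $t\le0$ and $\chi(t)=\phi(t)/(2\kappa)$ for $t>0$, and define

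$$\Phi(\beta)=\sum_jq_j\,\chi\{a_j^T(\beta-\hat\beta)\},\qquad S(\beta)=\frac2n\sum_{i=1}^n\cosh(\beta^T\mathbf X_i).$$

Then $\Phi\le\mathcal E\le2\kappa\Phi$.

**Lemma 2** *Assume (H.1). Let $\tilde\beta$ result from one step of Algorithm 1 with a fixed pilot $\gamma$ and $m\ge p$ draws. For every $\Lambda>0$,*

$$E\,\Phi(\tilde\beta)\le\frac{6B}{\Lambda}\Phi(\gamma)+Ce^{3B+\Lambda}S(\gamma)\frac{p\log(em/p)}m. \tag{A.3}$$

**Proof.** Let $N_i$ be the number of times that unit $i$ is drawn, and put

$$q_j^*=\frac1n\left\{e^{-B}+(w_j-e^{-B})\frac{N_i}{m\pi_i}\right\}\exp(a_j^T\hat\beta).$$

Then $Eq_j^*=q_j$ and $q_j^*\ge q_j/\kappa$. Write $t_j=a_j^T(\tilde\beta-\hat\beta)$. From $\ell^*(\tilde\beta)\le\ell^*(\hat\beta)$ and the score equation,

$$\sum_j\{q_j^*(e^{t_j}-1)-q_jt_j\}\le0. \tag{A.4}$$

Let $U=\{j:a_j^T(\gamma-\hat\beta)<-\Lambda-1\}$. Since $\phi(t)\ge\Lambda$ for $t<-\Lambda-1$, and by the definition of $\pi_i$,

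$$\sum_{j\in U}q_j\le\frac{\Phi(\gamma)}\Lambda,\qquad q_j\le V\pi_i\quad(j\notin U),\qquad\text{where } V=e^{B+\Lambda+1}S(\gamma). \tag{A.5}$$

*Terms in $U$.* For every $t$, we have $e^t/\kappa-t\ge\chi(t)+1-\log(2\kappa)$. For $t\le0$ this follows from $-t\ge\phi(t)$. For $t>0$, add the inequalities $e^t/(2\kappa)\ge\chi(t)$ and $e^t/(2\kappa)-t\ge1-\log(2\kappa)$. The $j$th term of (A.4) is therefore at least

$$q_j\chi(t_j)-\{\log(2\kappa)-1\}q_j-q_j^*. \tag{A.6}$$

*Terms outside $U$.* Define

$$\psi(t)=\min(e^t,2\kappa)-1,\qquad\omega(t)=\psi(t)-t+(e^t-2\kappa)_+/\kappa.$$

For $t\le\log(2\kappa)$ we have $\omega=\phi$. For larger $t$ we have $\omega'(t)=e^t/\kappa-1\ge\phi'(t)/(2\kappa)$. Hence $\omega\ge\chi$.

The inequality $(e^t-1)^2\le2\max(1,e^t)\phi(t)$ gives $\psi^2\le4\kappa\omega$ for $t\le\log(2\kappa)$. This persists for larger $t$, where $\psi$ is constant and $\omega$ increases. Using $e^t-1=\psi(t)+(e^t-2\kappa)_+$ and $q_j^*\ge q_j/\kappa$, we see that the $j$th term of (A.4) is at least

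$$(q_j^*-q_j)\psi(t_j)+q_j\omega(t_j)\ge(q_j^*-q_j)\psi(t_j)+\frac{q_j\psi(t_j)^2}{8\kappa}+\frac{q_j\chi(t_j)}2. \tag{A.7}$$

Insert (A.6) and (A.7) into (A.4) and take expectations. This gives

$$\tfrac12E\,\Phi(\tilde\beta)\le\log(2\kappa)\sum_{j\in U}q_j+E\sup_h\sum_{j\notin U}\left\{(q_j-q_j^*)\psi(a_j^Th)-\frac{q_j\psi(a_j^Th)^2}{8\kappa}\right\}. \tag{A.8}$$

By (A.5), the first term is at most $3B\Phi(\gamma)/\Lambda$.

For the second term, treat the two signs $\sigma$ separately. For $j=(i,\sigma)\notin U$, we can write $q_j-q_j^*=v_i(\pi_i-N_i/m)$ with a nonrandom $v_i$ satisfying $0\le v_i\le q_j/\pi_i\le V$. Put $v_i=0$ if $j\in U$, and let $g_h(i)=v_i\psi(a_j^Th)/(2\kappa V)$. With $P=(\pi_i)$, the part of the sum with sign $\sigma$ is at most

$$2\kappa V\{(P-P_m)g_h-\tfrac14Pg_h^2\}.$$

Lemma 1 now gives (A.3). □

**Proof of Theorem 1.** First let $k\le\lceil L\rceil$. Then $m\ge p$ and $p\log(em/p)/m\le8\delta$, where $\delta=pL^2/r$.

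In each step, $e^{-B}S(\tilde\beta_s)\le\ell^*(\tilde\beta_s)\le\ell^*(0)$, and $E\ell^*(0)=\ell(0)+2\le2e^B$. Since also $S(0)=2$, we get $ES(\tilde\beta_s)\le2e^{2B}$ for all $s\ge0$. Moreover, $\Phi(0)\le\ell(0)\le e^B$.

Put $v_s=E\Phi(\tilde\beta_s)/(D\delta)$, where $D=Ce^{5B}$ and $C$ is large. By Lemma 2,

$$v_s\le\frac{6B}\Lambda v_{s-1}+e^\Lambda\quad\text{for every }\Lambda>0.$$

Also $v_0\le e^{z_0}$, where $z_0=L-2\log L\in[L/4,L]$. Let $A=14B$. Choosing $\Lambda=z/2$ shows that, for $z>0$,

$$v_{s-1}\le e^z\quad\Longrightarrow\quad v_s\le Ae^z/z. \tag{A.9}$$

Define $z_{s+1}=z_s-\log(z_s/A)$ for as long as $z_s>e^2A$, so that $v_s\le e^{z_s}$.

*Case 1: $z_s\le e^2A$ for some $s\le k$.* Repeated use of (A.9) with $z=e^2A$ gives $v_k\le\exp(e^2A)$. Thus $E\Phi(\tilde\beta_k)\le e^{CB}\delta$.

*Case 2: $x_s=z_s/A>e^2$ for all $s\le k$.* Here $v_k\le\delta^{-1}/\prod_{s<k}x_s$. On $[e^2,\infty)$, the function $H(x)=x/\log x$ is increasing and concave, with $H'(x)\ge1/(2\log x)$. Since $x_s-x_{s+1}=A^{-1}\log x_s$ and $H(x_{s+1})\ge x_{s+1}/\log x_s$,

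$$\frac1{2A}\le H(x_s)-H(x_{s+1})\le\frac1A.$$

Consequently,

$$H(x_s)\ge H(x_k)+\frac{k-s}{2A}\ge\frac{k-s}{2k}H(x_0).$$

The function $x/H(x)^2$ decreases on $[e^2,\infty)$, so $x_s\ge x_0\{(k-s)/(2k)\}^2$. Using $k!\ge(k/e)^k$, we obtain $\prod_{s<k}x_s\ge\{x_0/(4e^2)\}^k$. Thus $E\Phi(\tilde\beta_k)\le D(CB/L)^k$.

In both cases, $\mathcal E\le2\kappa\Phi$ gives (3.3).

Finally, suppose that $\lceil L\rceil$ steps are used. Case 2 is then impossible, because $z_0\le L$ and each step would lower $z_s$ by at least 2. The bound of Case 1 therefore proves (3.3) for $k>\lceil L\rceil$. □

For the lower bounds, write $\beta=(\beta_1,\theta)$, where $\beta_1$ is the intercept. We describe a unit by the pair consisting of its linear predictor, as a function of $\theta$, and its log-response. A dataset is *mirrored* if its units can be matched so that matched pairs are negatives of each other. For a mirrored dataset and any even convex loss, replacing $\beta_1$ by zero does not increase the criterion. All datasets below are mirrored, so we set $\beta_1=0$. Unused covariates are set to zero.

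**Construction.** Fix an integer $d\ge18B$, and put $b=B/2$ and $\Gamma=(\cosh1)^d$. Let $\theta=(\theta_1,\ldots,\theta_{k+1})$ have blocks in $\mathbb R^d$. The responses depend on hidden vectors $c_1,\ldots,c_{k+1}\in\{\pm1\}^d$ and on numbers $\tau_1,\ldots,\tau_{k+1}$ chosen below.

Level 1 has $n_1$ units, divided equally among the types

$$(\sigma\theta_{1l},\ \sigma\tau_1c_{1l}),\qquad l\le d,\quad\sigma=\pm1.$$

For $2\le t\le k+1$, level $t$ has $n_t$ units, divided equally among the types

$$\left(b^{-1}a^T\theta_{t-1}+\sigma\theta_{tl},\ \ \sigma\tau_tc_{tl}\,I\{|a^Tc_{t-1}|\ge d/4\}\right),\qquad a\in\{\pm1\}^d,\quad l\le d,\quad\sigma=\pm1. \tag{A.10}$$

Call such a unit *active* if the indicator equals 1. The map $(a,\sigma)\mapsto(-a,-\sigma)$ shows that the dataset is mirrored. Take

$$n_{k+1}=d2^{d+1},\qquad n_t=\lceil4d/b\rceil n_{t+1}\quad(2\le t\le k),\qquad n_1=\lceil4d\Gamma/b\rceil n_2.$$

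Put $M_1=n_1$ and $M_t=\Gamma n_t$ for $t\ge2$. Then

$$\frac b{8d}\le\frac{M_{t+1}}{M_t}\le\frac b{4d},\qquad n=\sum_tn_t\le2M_1. \tag{A.11}$$

The covariates do not depend on the hidden vectors.

**Lemma 3** *There are $\tau_t\in[b,b+1/2]$, not depending on the hidden vectors, such that (H.1) holds and, for every $\theta$,*

$$\mathcal E(0,\theta)\ge\frac1{20}\left(\frac B{16d}\right)^k\operatorname{err}(\theta),\qquad\operatorname{err}(\theta)=\frac1d\sum_{l=1}^dI\{\theta_{k+1,l}\,c_{k+1,l}\le0\}. \tag{A.12}$$

**Proof.** By changing the signs of coordinates, we may assume that every $c_t$ is the vector $\mathbf 1$ of ones. Let $E_a$ denote the average over $a\in\{\pm1\}^d$. Write $I_a=I\{|a^T\mathbf 1|\ge d/4\}$ and $\operatorname{ch}(v)=d^{-1}\sum_l\cosh v_l$. Averaging over $\sigma$ gives

$$\frac n2\{\ell(0,\theta)+2\}=n_1\operatorname{ch}(\theta_1-\tau_1\mathbf 1)+\sum_{t=2}^{k+1}n_tE_a\left[\cosh(a^T\theta_{t-1}/b)\operatorname{ch}(\theta_t-\tau_tI_a\mathbf 1)\right]. \tag{A.13}$$

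We have $E_a\cosh(a^T\mathbf 1)=\Gamma$. The share of this average due to inactive units is

$$\eta=\Gamma^{-1}E_a[(1-I_a)\cosh(a^T\mathbf 1)]\le e^{d/4}/\Gamma\le e^{-d/6}.$$

In particular, $\eta\cosh b\le1/10$.

We choose the $\tau_t$ so that the point with all blocks equal to $b\mathbf 1$ is stationary. By permutation symmetry, the gradient there in each block is a multiple of $\mathbf 1$. Differentiating (A.13) along $\mathbf 1$ in block $t$ shows that it suffices to have

$$(1-\eta_t)\sinh(\tau_t-b)=\eta_t\sinh b+f_t/M_t. \tag{A.14}$$

Here $\eta_1=0$, $\eta_t=\eta$ for $t\ge2$, $f_{k+1}=0$, and

$$f_t=\frac{n_{t+1}}bE_a\left[(a^T\mathbf 1)\sinh(a^T\mathbf 1)\cosh(b-\tau_{t+1}I_a)\right],\qquad t\le k.$$

If $\tau_{t+1}\in[b,b+1/2]$, then

$$0\le f_t\le\frac db M_{t+1}\{\cosh(1/2)+\eta\cosh b\}\le\frac5{16}M_t.$$

We can thus solve (A.14) successively for $t=k+1,\ldots,1$. Each solution has $0\le\sinh(\tau_t-b)\le(1/10+5/16)/0.9<1/2$. Hence $b\le\tau_t\le b+1/2\le B$. By convexity, the stationary point is a minimizer.

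All terms in (A.2) are nonnegative, so we may retain only the active units of level $k+1$. For a unit of type $(a,l,\sigma)$, the predictor minus the log-response at the minimizer is within $1/2$ of $a^T\mathbf 1$. Moving to $\theta$ changes the predictor by $\Delta_a+\sigma v_l$, where $v_l=\theta_{k+1,l}-b$ and $\Delta_a$ does not depend on $\sigma$. For every real $\Delta$,

$$\tfrac12\{\phi(\Delta+v)+\phi(\Delta-v)\}=e^\Delta\cosh v-1-\Delta\ge\log\cosh v.$$

Applying this with $\Delta=\pm\Delta_a$ gives

$$\mathcal E(0,\theta)\ge2e^{-1/2}(1-\eta)\frac{M_{k+1}}n\cdot\frac1d\sum_l\log\cosh v_l.$$

Now $2e^{-1/2}(1-\eta)>1$. If $\theta_{k+1,l}\le0$, then $\log\cosh v_l\ge\log\cosh(1/2)>1/10$. Together with (A.11), these facts prove (A.12). □

**Proof of Theorem 2.** We bound $E\min\{1,\mathcal E(0,\tilde\theta)\}$ from below for random datasets; the truncation will be used in Corollary 2. It suffices to obtain the two terms of (3.4) separately. We may assume that no unit is queried twice.

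*The term $p/r$.* Use $p-1$ groups. Group $g$ has $N$ mirrored pairs $\pm(\theta_g,y)$. The values $y\in\{\pm1\}$ are independent with mean $\zeta_g\delta$, where $\zeta$ is a uniform sign vector and $\delta^2=(p-1)/(8r)$.

Let $\bar y_g$ be the average of these values. The mean loss in group $g$ is $2(\cosh1\cosh\theta_g-\bar y_g\sinh1\sinh\theta_g)-2$. Its minimum is $2(\cosh^21-\bar y_g^2\sinh^21)^{1/2}-2$. It follows that

$$\min\{1,\mathcal E(0,\theta)\}\ge\frac1{2(p-1)}\sum_g\bar y_g^2\,I\{\theta_g\bar y_g\le0\}. \tag{A.15}$$

We apply Assouad's argument. Let $r_g$ be the number of queries to group $g$. By the chain rule, the Kullback–Leibler divergence between the laws of the observations before and after flipping $\zeta_g$ is at most $4\delta^2E_\zeta r_g$. By the Pinsker and Jensen inequalities, their total variation distance, averaged over $\zeta$ and $g$, is at most $\delta\{2r/(p-1)\}^{1/2}=1/2$. Hence the average of $P(\tilde\theta_g\zeta_g\le0)$ over $g$ is at least $1/4$.

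For large $N$, we have $P(\zeta_g\bar y_g<\delta/2)\le1/8$. So (A.15) has expectation at least $cp/r$. If $k>L$, this term dominates $(cB/L)^k$ and the proof is complete.

*The term $(cB/L)^k$ for $k\le L$.* Take $d=\lceil64L\rceil$ and

$$J=\left\lfloor\frac{p-1}{(k+1)d}\right\rfloor\ge\frac p{8kd}.$$

Place $J$ copies of the construction on disjoint sets of coordinates, with all hidden vectors independent and uniform. The excess loss is the average of the excess losses of the copies. Put $Q=4r/J\le32kde^L$. Since $L\ge C$, we have $2Qe^{-d/32}\le1/4$.

Fix one copy, and condition on the random seed and on the other copies. Consider a surrogate run of the procedure. In step $s$, a query to this copy is answered correctly if its level is at most $s$, and is answered with log-response zero otherwise. By induction, the queries in step $s$ of this run depend only on $c_1,\ldots,c_{s-1}$. Its output depends only on $c_1,\ldots,c_k$.

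Call a query in step $s$ an *early hit* if it selects an active unit of a level $t>s$. The vector $c_{t-1}$ is independent of everything that determines such a query. By Hoeffding's inequality, each successive query to the copy is therefore an early hit with probability at most $2e^{-d/32}$.

Let $\mathcal A$ be the event that the surrogate run makes at most $Q$ queries to the copy and has no early hit. On $\mathcal A$, the real and surrogate runs coincide. Both $\mathcal A$ and the surrogate output are independent of $c_{k+1}$. Thus the real output satisfies

$$E\operatorname{err}(\tilde\theta)\ge P(\mathcal A)/2.$$

Suppose that the surrogate run makes more than $Q$ queries to the copy, with no early hit among the first $\lfloor Q\rfloor$. The two runs then make the same selections through the step in which the count passes $Q$. Consequently,

$$P(\mathcal A^c)\le2Qe^{-d/32}+P(\text{the real run makes more than }Q\text{ queries to the copy}).$$

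Remove the conditioning and average over the copies. The last probability averages to at most $r/(JQ)=1/4$. Hence the average of $E\operatorname{err}(\tilde\theta)$ is at least $1/4$. The right side of (A.12) is at most 1, so Lemma 3 gives

$$E\min\{1,\mathcal E(0,\tilde\theta)\}\ge\frac1{80}\left(\frac B{16d}\right)^k\ge\left(\frac{cB}L\right)^k.$$

This completes the proof. □

**Proof of Corollary 2.** For the upper bound, take $\pi_i\propto\exp(-\tilde\beta_{s-1}^T\mathbf X_i)$. In (3.2), retain only the terms in $\exp(-\beta^T\mathbf X_i)$, and add the known term $n^{-1}\sum_i\beta^T\mathbf X_i$. In the analysis, retain only the indices $j=(i,-1)$, and put $S(\beta)=n^{-1}\sum_i\exp(-\beta^T\mathbf X_i)$.

The score equation becomes $\sum_jq_ja_j+n^{-1}\sum_i\mathbf X_i=0$. It again gives (A.2) and (A.4), so the proof of Lemma 2 applies. The intercept score equation of the modified criterion gives $S(\tilde\beta_s)\le e^B$. The initial excess loss is at most $n^{-1}\sum_i(Y_i-1-y_i)\le e^B$. These are all the facts used in the proof of Theorem 1.

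For the lower bound, a mirrored dataset has

$$\ell_G(\beta_1,\theta)=e^{-\beta_1}A(\theta)+\beta_1,\qquad A(\theta)=1+\ell(0,\theta)/2.$$

The minimum over $\beta_1$ is $1+\log A(\theta)$, and $\min A\le e^B$. The excess gamma loss is therefore at least

$$\log\left\{1+\frac{\mathcal E(0,\theta)}{2e^B}\right\}\ge\frac{\min\{1,\mathcal E(0,\theta)\}}{4e^B}.$$

The bounds established in the proof of Theorem 2 now apply. □

**Proof of Theorem 3.** We may rescale so that $\rho(1)=1$.

*A common reduction.* For $0<\delta<1/2$, put $\lambda=1-\delta$ and define

$$g(u)=\rho\{(|u|/\lambda-1)_+\},\qquad f(u,y)=\max\{\rho(y-u),g(u)\}.$$

Both functions are convex in $u$. For $|y|\le1$, convexity and monotonicity of $\rho$ on $[0,\infty)$ give

$$f(\lambda u,y)\le\rho(y-u)+\delta,\qquad f(u,y)=g(u)\quad\text{if }|u|\ge2/\delta. \tag{A.16}$$

Let $F(\beta)$ and $G(\beta)$ be the full data averages of $f(\beta^T\mathbf X_i,y_i)$ and $g(\beta^T\mathbf X_i)$. Then $\ell_\rho\le F$ and $\min F\le\min\ell_\rho+\delta$. It thus suffices to minimize $F$ to expected accuracy $O(\delta)$. The function $G$ is known. We work in the span of the covariates, where $G$ is coercive.

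*Sufficiency in (i).* Draw $r$ units uniformly, and minimize $G$ plus the subsample average of $f-g$. Let $\bar u$ be the projection of $u$ on $[-2/\delta,2/\delta]$. By (A.16), $f(u,y)-g(u)=f(\bar u,y)-g(\bar u)$.

Each of the last two terms is a sum of two monotone functions of $u$ with values in $[0,H]$, where $H=\rho(4/\delta)$. Apply Lemma 1 to these functions and their negatives, and optimize its free parameter. The expected uniform error in estimating $F$ is at most $CH\{p\log(er/p)/r\}^{1/2}$. Hence $r=\lceil Cp(H/\delta)^3\rceil$ suffices. This is polynomial when $\rho$ has polynomial growth.

*Sufficiency in (ii), and (iii).* Put

$$K=\sup_{0\le u\le2/\delta}\frac{1+\rho(u+2)}{1+\rho(u)}.$$

Since $g(u)\ge\rho\{(|u|-1)_+\}$, (A.16) implies $1+f\le K(1+g)$. The set $\mathcal D=\{G\le1\}$ is a symmetric convex body. It contains a minimizer $\beta^*$ of $F$, because $G\le F$ and $F(0)\le1$.

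We use continuous exponential weights with linearized losses (see van der Hoeven *et al.*, 2018). Let $\mu_1$ be uniform on $\mathcal D$. In step $s$, let $\beta_s$ be the mean of $\mu_s$, and draw one unit $I$ with probabilities

$$\pi_i\propto\int\{1+g(\beta^T\mathbf X_i)\}\,d\mu_s(\beta).$$

The normalizing sum is at most $2n$. Let $\xi_s$ be a subgradient of $\beta\mapsto f(\beta^T\mathbf X_I,y_I)/(n\pi_I)$ at $\beta_s$. Set $d\mu_{s+1}\propto\exp(-\alpha\xi_s^T\beta)\,d\mu_s$.

Under $\mu_s$, the variable $W=\xi_s^T(\beta-\beta_s)$ is centered and log-concave. By convexity and nonnegativity, $W\le f(\beta^T\mathbf X_I,y_I)/(n\pi_I)$. Therefore $\int|W|\,d\mu_s=2\int W_+\,d\mu_s\le4K$.

By Borell's lemma (Borell, 1974), a centered log-concave variable with $E|W|\le w$ satisfies $\log Ee^{-\alpha W}\le C\alpha^2w^2$ for $|\alpha|\le c/w$. Multiplying the normalizing constants over the $r$ steps gives, for $0<\alpha\le c/K$,

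$$\log\int\exp\Big\{-\alpha\sum_{s=1}^r\xi_s^T(\beta-\beta_s)\Big\}d\mu_1(\beta)\le Cr\alpha^2K^2.$$

Restrict the integral to $\lambda\beta^*+\delta\mathcal D$. This set has measure at least $\delta^p$ and centroid $\lambda\beta^*$. Jensen's inequality then yields

$$\sum_{s=1}^r\xi_s^T(\beta_s-\lambda\beta^*)\le\frac{p\log(1/\delta)}\alpha+Cr\alpha K^2.$$

The conditional mean of $\xi_s$ is a subgradient of $F$ at $\beta_s$, and $F(\lambda\beta^*)\le\min F+\delta$. Take $\alpha=c\delta/K^2$ and

$$r=\lceil CK^2p\delta^{-2}\log(1/\delta)\rceil.$$

Then $\bar\beta=r^{-1}\sum_s\beta_s$ satisfies $EF(\bar\beta)\le\min F+3\delta$. Under the condition in (ii), $K$ is polynomial in $1/\delta$. Under the condition in (iii), it is bounded.

*A two-point comparison.* From now on, constants may depend on $\rho$, and $\rho'$ denotes the right derivative. Choose $z\in(1/4,3/4)$ at which the monotone function $\rho'$ is differentiable. Put $u_0=1-z$ and $f_0=\rho'(z)>0$. For $t\ge2$, put $M=(t-1/2)/u_0$. On the interval $|u-u_0|<1/(2M)$,

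$$0\le Mu-1<t-1,\qquad Mu+1>t. \tag{A.17}$$

Suppose that convex functions $W_+$ and $W_-$ satisfy, on this interval,

$$W_+'\le\{1-1/(4t)\}f_0,\qquad W_-'\ge\{1+1/(4t)\}f_0. \tag{A.18}$$

Let $A_\pm(u)=\rho(1-u)+W_\pm(u)$ and $u_\pm=u_0\pm c/t$, with $c$ small. The slope of $\rho(1-u)$ is $-f_0+O(|u-u_0|)$. So, on $[u_-,u_+]$, we have $A_+'\le-f_0/(8t)$ and $A_-'\ge f_0/(8t)$. By convexity,

$$A_+(u)-A_+(u_+)\ge ct^{-2}\quad(u\le u_0),\qquad A_-(u)-A_-(u_-)\ge ct^{-2}\quad(u\ge u_0). \tag{A.19}$$

In the following datasets, rational weights are realized by replication, and each class of units includes its mirror image.

*Necessity in (ii).* Let $N=\lfloor\rho'(t)/\{4\rho'(t-1)\}\rfloor$, and suppose that $N\ge1$. Choose a rational $\mu$ with $\mu M\rho'(t-1)\in[f_0/3,f_0/2]$, so that $\mu\le1$.

Use one slope $u$. Take units $(u,1)$ of total weight 1, and $N$ classes of units $(Mu,1)$, each of weight $\mu/N$. In the alternative dataset, one uniformly chosen class is changed to $(Mu,-1)$. The two criteria are $A_\pm/(1+\mu)$, where

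$$W_+(u)=\mu\rho(Mu-1),\qquad W_-(u)=\mu\{(1-N^{-1})\rho(Mu-1)+N^{-1}\rho(Mu+1)\}.$$

By (A.17), these functions satisfy (A.18).

Given its seed, a procedure with $r\le N/2$ has the same run on both datasets with probability at least $1/2$. By (A.19), its worst-case expected excess loss is at least $ct^{-2}$. If $N_\infty$ is polynomial, then $\rho'(t)/\rho'(t-1)$ must therefore be polynomially bounded. The same follows for

$$\frac{\rho(t+1)}{\rho(t)}\le(t+1)\frac{\rho'(t+1)}{\rho'(t-1)}.$$

*Necessity in (i).* Suppose that $\rho$ is not polynomially bounded, and fix an integer $q\ge3$. The sequence $\rho'(t)/t^q$ is unbounded over the integers. Its record values give arbitrarily large integers $t$ with

$$\rho'(t)\ge t^q,\qquad\rho'(t-1)\le(1-1/t)\rho'(t).$$

Choose a rational $\mu$ with $\mu M\rho'(t)/f_0\in[1+1/(4t),1+1/(2t)]$. Then $W_\pm(u)=\mu\rho(Mu\mp1)$ satisfy (A.18), and $\mu=O(t^{-q-1})$.

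Let $d=t^3$ and $N=t^{q-2}$. For large $t$, Hoeffding's inequality and a union bound give $N$ vectors in $\{\pm1\}^d$ whose pairwise inner products are at most $d/M$ in absolute value. Choose one of them, $a^*$, uniformly, and choose an independent uniform sign $\zeta$.

For each $l\le d$, take units $(\theta_l,a_l^*)$ of weight $1/d$. For each of the $N$ vectors $a$, take a class of units $(Ma^T\theta/d,\ \zeta I\{a=a^*\})$ of weight $\mu$. The total weight is $1+N\mu$, and $N\mu=O(t^{-3})$.

By Jensen's inequality, the weighted loss at any $\theta$ is at least $A_\zeta(a^{*T}\theta/d)$. At $\theta=u_\zeta a^*$, it is at most $A_\zeta(u_\zeta)+N\mu$.

A one-step procedure with $r\le N/2$ misses the class of $a^*$ with probability at least $1/2$. Its output then does not depend on $\zeta$. By (A.19), its expected excess loss is at least $ct^{-2}$ for large $t$. Thus, for a smaller constant $c$,

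$$N_1(t^3+1,ct^{-2})\ge t^{q-2}/2$$

for arbitrarily large $t$. Since $q$ is arbitrary, $N_1$ is not polynomial. □
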